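\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for block-coordinate descent\\ in non-convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

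\begin{document}
\maketitle

\begin{abstract}
Lauga recently proposed a reweighted block-coordinate forward-backward algorithm for non-convex composite problems. The main theorem of that work states that, under the Kurdyka-\L{}ojasiewicz (K\L) property, bounded iterates have finite length and converge to a critical point. We give a short, self-contained proof under the same assumptions. The standard proofs of such results first place a whole tail of the sequence in a region where one K\L{} inequality holds, by a trapping induction or by a uniformization lemma. Our proof has no such step. Once the iterations that at least halve the step are set aside, the length travelled near any given point is finite, and compactness does the rest. The argument also covers the proximal Newton and Gauss-Seidel variants. We restore a weight that is missing from the printed algorithm, and show that the theorem fails without it.
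\end{abstract}

\section{Introduction}
This paper is concerned with the convergence of block-coordinate methods for the problem
\begin{equation}\label{eq:problem}
 \underset{\bx=(x_1,\dots,x_L)\in\Hi}{\text{minimize}}\quad
 \Psi(\bx):=f(\bx)+\sum_{\ell=1}^L\phi_\ell\big(\psi_\ell(x_\ell)\big),
\end{equation}
where $\Hi=\Hi_1\times\dots\times\Hi_L$ is a product of Euclidean spaces, $f$ is smooth, each $\psi_\ell$ is convex, and each $\phi_\ell$ is concave and increasing. Log-sum and smoothed $\ell_q^q$ penalties have this form. Our aim is a simpler proof of the main theorem of Lauga \cite[Theorem 8]{Lauga}, restated below as Theorem~\ref{th:main}.

\paragraph{Composite optimization.}
Replacing each $\phi_\ell$ by a tangent turns the penalty into a weighted sum of the $\psi_\ell$. This is the principle of reweighted $\ell_1$ minimization \cite{CWB}. Repetti and Wiaux \cite{RW} showed that the weighted problems need not be solved: a bounded number of inexact forward-backward steps between two reweightings is enough.

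\paragraph{Block-coordinate descent.}
Convergence of the iterates of non-convex block forward-backward methods was obtained for cyclic updates in \cite{BST}, for essentially cyclic updates with a variable metric in \cite{CPR}, and for parallel updates in \cite{BGLPR}. Lauga \cite{Lauga} combines these update rules with the reweighting of \cite{RW}.

\paragraph{Convergence under the K\L{} property.}
These analyses start from two estimates, in which $d_k$ measures the $k$-th step:
\[
 \Psi(\bx^{k+1})+a\,d_k^2\le\Psi(\bx^k),
 \qquad
 \dist\big(0,\partial\Psi(\bx^{k})\big)\le\kappa\,d_{k-1}.
\]
Following \L{}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}, and \cite{AMA} in discrete time, one uses the K\L{} inequality to bound $d_k$ by a telescoping term. Because the two estimates have different indices, a fraction of $d_{k-1}$ is left over. It is absorbed by summing over \emph{consecutive} iterations, so the same K\L{} inequality has to hold at all late iterates. The simplest proofs we know secure this in one of two ways.
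\begin{itemize}
\item \emph{Trapping} \cite[Lemma 2.6 and Theorem 2.9]{ABS}, see also \cite{ABRS}. One fixes a ball around a limit point and chooses a starting index at which the anticipated length is smaller than the radius. One then proves, in a joint induction, that the length bound holds and that the iterates stay in the ball.
\item \emph{Uniformization} \cite[Lemmas 5 and 6]{BST}, see also \cite{AB,Ochs}. One shows that the set of limit points is compact and attracts the sequence. One then builds a single desingularizing function that is valid on a tube around this set. This is the route taken in \cite{Lauga}.
\end{itemize}

\paragraph{Contributions.}
\begin{enumerate}
\item We show that neither construction is needed. The iterations with $d_k\le d_{k-1}/2$ carry at most half of any partial sum of $\sum_k d_k$, so we discard them \emph{before} using the K\L{} property. For the others, the bound on $d_k$ has no leftover term and can be summed over an \emph{arbitrary} set of indices. We sum it over the visits to a neighborhood of one point, which the sequence may leave and re-enter at will. Finitely many such neighborhoods cover the sequence. Finite termination requires no separate case.
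\item We derive the two estimates in one short proposition. Measuring an outer iteration by its largest inner step removes the double sums and the Cauchy-Schwarz inequalities of \cite{Lauga}, and one differentiable minorant replaces its three subdifferential calculus rules. The proposition also accounts for the change of weights between outer iterations, a term left out of the proof of \cite[Proposition 7]{Lauga}.
\end{enumerate}
The proof uses no result of \cite{Lauga} and no abstract convergence theorem. Several ingredients are borrowed. Comparing $d_k$ with a fraction of $d_{k-1}$ goes back to Attouch and Bolte \cite{AB}, and is also used in \cite[proof of Theorem 3]{BMMN}; there the comparison is made once a single inequality is known to hold along the tail. A finite cover also underlies \cite[Lemma 6]{BST}, where it serves to merge desingularizing functions. Reading a subgradient off the last update of each block is done in \cite{BGLPR,Lauga}, and differentiable minorants are used in \cite[Proposition 2.10]{RW}. What we have not seen elsewhere is the localization of the series itself, in place of the iterates.

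\paragraph{Organization of the paper.}
Section~\ref{sec:background} recalls two definitions. Section~\ref{sec:framework} states the assumptions and the algorithm, proves the theorem, and treats the two variants. Appendix~\ref{app:weight} explains why the printed algorithm must be corrected.

\paragraph{Notations.}
Bold letters denote elements of $\Hi$, and a subscript $\ell$ selects a block. All Euclidean norms and scalar products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a symmetric positive definite $A$ we set $\|u\|_A^2=\langle u,Au\rangle$. The $\ell$-th block of $\nabla f$ is $\nabla_\ell f$. A \emph{limit point} of a sequence is the limit of one of its subsequences.

\section{Optimization background}\label{sec:background}

\begin{definition}[\textbf{Subgradients} \cite{RoWe}]\label{def:sub}
Let $\bx\in\dom\Psi$. We write $\bt\in\hat\partial\Psi(\bx)$ if
\[
 \Psi(\by)\ge\Psi(\bx)+\langle\bt,\by-\bx\rangle+o(\|\by-\bx\|)\quad\text{as }\by\to\bx .
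\]
We write $\bt\in\partial\Psi(\bx)$ if there are $\by^n\to\bx$ and $\bt^n\in\hat\partial\Psi(\by^n)$ with $\Psi(\by^n)\to\Psi(\bx)$ and $\bt^n\to\bt$. The point $\bx$ is \emph{critical} if $0\in\partial\Psi(\bx)$.
\end{definition}

In particular $\hat\partial\Psi(\bx)\subset\partial\Psi(\bx)$. If $h\le\Psi$, $h(\bx)=\Psi(\bx)$ and $h$ is differentiable at $\bx$, the definition gives $\nabla h(\bx)\in\hat\partial\Psi(\bx)$. For a convex function, $\partial$ is the usual subdifferential.

\begin{definition}[\textbf{Kurdyka-\L{}ojasiewicz property} \cite{ABRS,BST}]\label{def:kl}
The function $\Psi$ has the K\L{} property at $\bp\in\dom\Psi$ if there are $\eta\in(0,+\infty]$, a neighborhood $U$ of $\bp$, and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$, vanishing at $0$ and of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
\begin{equation}\label{eq:kl}
 \varphi'\big(\Psi(\bx)-\Psi(\bp)\big)\,\dist\big(0,\partial\Psi(\bx)\big)\ge1
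\end{equation}
whenever $\bx\in U$ and $0<\Psi(\bx)-\Psi(\bp)<\eta$.
\end{definition}

\section{The block-coordinate descent framework and its convergence}\label{sec:framework}

\subsection{Assumptions}
The outer iteration $k$ goes from $\bx^k$ to $\bx^{k+1}$ through inner iterates
\[
 \bx^k=\tx^k_0,\ \tx^k_1,\ \dots,\ \tx^k_{I_k}=\bx^{k+1}.
\]
The inner step $\Delta^k_i:=\tx^k_{i+1}-\tx^k_i$ vanishes outside a set of blocks $J^k_i\subset\{1,\dots,L\}$. The following six assumptions are those of \cite{Lauga}.

\begin{assumption}\label{ass:functions}
For all $\ell,j\in\{1,\dots,L\}$:
\begin{enumerate}[(i)]
\item $f:\Hi\to\RR$ is $C^1$, and $\nabla_\ell f$ is $\beta_{\ell,j}$-Lipschitz in the $j$-th block when the other blocks are fixed;
\item $\psi_\ell:\Hi_\ell\to[0,+\infty]$ is proper, convex, lower semicontinuous, and Lipschitz on its domain;
\item $\phi_\ell$ is concave, strictly increasing and differentiable on $[0,+\infty)$, with the convention $\phi_\ell(+\infty)=+\infty$;
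\item $\phi_\ell'$ is locally Lipschitz on $[0,+\infty)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:cover}
For every $k$, each block belongs to at least one of the sets $J^k_0,\dots,J^k_{I_k-1}$.
\end{assumption}

\begin{assumption}\label{ass:metric}
The symmetric matrices $A^k_{i,\ell}$ satisfy $\underline\nu\,\Id\preceq A^k_{i,\ell}\preceq\overline\nu\,\Id$ for fixed $\underline\nu,\overline\nu>0$. For every $\mathbf u\in\Hi$ vanishing outside $J^k_i$,
\begin{equation}\label{eq:majorant}
 f(\tx^k_i+\mathbf u)\le f(\tx^k_i)+\sum_{\ell\in J^k_i}\Big(\langle\nabla_\ell f(\tx^k_i),u_\ell\rangle+\tfrac12\|u_\ell\|^2_{A^k_{i,\ell}}\Big).
\end{equation}
\end{assumption}

\begin{assumption}\label{ass:inner}
There is an integer $\bar I$ such that $1\le I_k\le\bar I$ for every $k$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
The sequence $(\bx^k)_{k\in\NN}$ is bounded, and $\inf\Psi>-\infty$.
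\end{assumption}

\begin{assumption}\label{ass:kl}
$\Psi$ has the K\L{} property at every point of its domain.
\end{assumption}

We record the immediate consequences of Assumption~\ref{ass:functions}. Changing one block at a time shows that every $\nabla_\ell f$ is $\beta$-Lipschitz on $\Hi$, with $\beta:=\sum_{\ell,j}\beta_{\ell,j}$. By (ii), $\psi_\ell$ is bounded on bounded subsets of its domain and lower semicontinuous, so its domain is closed. Hence $\dom\Psi=\prod_\ell\dom\psi_\ell$ is closed, and $\Psi$ is continuous on it. Finally, the \emph{weights}
\[
 \lambda_\ell(\bx):=\phi_\ell'\big(\psi_\ell(x_\ell)\big)
\]
are Lipschitz on compact subsets of $\dom\Psi$ by (ii) and (iv). They are positive, since $\phi'_\ell(s)\ge\phi_\ell(s+1)-\phi_\ell(s)>0$.

\paragraph{The forward-backward algorithm.}
The weights are frozen during each outer iteration.

\begin{algo}[\textbf{CO-BC-FB} \cite{Lauga}]\label{alg:fb}
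Fix $\delta,\mu>0$ and $\bx^0\in\dom\Psi$. For $k=0,1,\dots$, set $\lambda_{\ell,k}:=\lambda_\ell(\bx^k)$. For $i=0,\dots,I_k-1$ and each $\ell\in J^k_i$, find $\tilde x^k_{i+1,\ell}$, $\alpha_i\ge\frac12+\delta$ and $v^k_{i,\ell}\in\partial\psi_\ell(\tilde x^k_{i+1,\ell})$ such that
\begin{gather}
 \lambda_{\ell,k}\psi_\ell(\tilde x^k_{i+1,\ell})+\langle\nabla_\ell f(\tx^k_i),\Delta^k_{i,\ell}\rangle+\alpha_i\|\Delta^k_{i,\ell}\|^2_{A^k_{i,\ell}}\le\lambda_{\ell,k}\psi_\ell(\tilde x^k_{i,\ell}),\label{eq:test1}\\
 \|\nabla_\ell f(\tx^k_i)+\lambda_{\ell,k}v^k_{i,\ell}\|\le\mu\|\Delta^k_{i,\ell}\|_{A^k_{i,\ell}}.\label{eq:test2}
\end{gather}
\end{algo}

\begin{remark}\label{rk:weight}
In \cite[Algorithm 1]{Lauga}, condition \eqref{eq:test2} is printed without the factor $\lambda_{\ell,k}$. We read this as a misprint. The factor appears in the optimality condition of an exact proximal step, in the scheme \cite[(3.5)]{RW} on which the algorithm is modelled, and in \cite[Algorithm 2]{Lauga}. Without it, both conclusions of the theorem are false (Appendix~\ref{app:weight}).
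\end{remark}

\subsection{Convergence analysis}\label{sec:analysis}

\paragraph{Descent properties.}
Let $F_k(\bx):=f(\bx)+\sum_\ell\lambda_{\ell,k}\psi_\ell(x_\ell)$. Summing \eqref{eq:test1} over $\ell\in J^k_i$ and adding \eqref{eq:majorant} with $\mathbf u=\Delta^k_i$ gives the first inequality below, and \eqref{eq:test2} gives the second:
\begin{gather}
 F_k(\tx^k_{i+1})+a\|\Delta^k_i\|^2\le F_k(\tx^k_i),\label{eq:D}\\
 \|\nabla_\ell f(\tx^k_i)+\lambda_{\ell,k}v^k_{i,\ell}\|\le b\|\Delta^k_i\|\qquad(\ell\in J^k_i),\label{eq:R}
\end{gather}
where $a=\delta\underline\nu$ and $b=\mu\sqrt{\overline\nu}$. From now on, we use nothing else about how the inner steps are computed.

By \eqref{eq:D} the iterates stay in $\dom\Psi$. The closure $K$ of $\{\bx^k:k\in\NN\}$ is therefore a compact subset of $\dom\Psi$. We measure an outer iteration by its largest inner step,
\begin{equation}\label{eq:dk}
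 d_k:=\max_{0\le i<I_k}\|\Delta^k_i\|,
 \qquad\text{so that}\qquad
 \|\bx^{k+1}-\tx^k_i\|\le\bar I\,d_k\quad(0\le i\le I_k).
\end{equation}

\begin{proposition}[\textbf{Decrease and subgradient bound}]\label{prop:sweep}
Under Assumptions \ref{ass:functions}--\ref{ass:bounded}, there are $\kappa>0$ and vectors $\bt^{k+1}\in\hat\partial\Psi(\bx^{k+1})$ such that, for every $k\in\NN$,
\begin{equation}\label{eq:sweep}
 a\,d_k^2\le\Psi(\bx^k)-\Psi(\bx^{k+1})
 \qquad\text{and}\qquad
 \|\bt^{k+1}\|\le\kappa\,d_k .
\end{equation}
\end{proposition}

\begin{proof}
Each $\phi_\ell$ lies below its tangent at $\psi_\ell(x^k_\ell)$. Together with \eqref{eq:D} summed over $i$, this gives
\[
 \Psi(\bx^k)-\Psi(\bx^{k+1})\ge F_k(\bx^k)-F_k(\bx^{k+1})\ge a\,d_k^2 .
\]

For each block $\ell$, let $i$ be the last index with $\ell\in J^k_i$, and put $v_\ell:=v^k_{i,\ell}$. The block does not move afterwards, so $v_\ell\in\partial\psi_\ell(x^{k+1}_\ell)$. Extend $\phi_\ell$ to negative arguments by its tangent at $0$. Since $\phi_\ell$ is increasing, the differentiable function
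\[
 \by\mapsto f(\by)+\sum_{\ell=1}^L\phi_\ell\big(\psi_\ell(x^{k+1}_\ell)+\langle v_\ell,y_\ell-x^{k+1}_\ell\rangle\big)
\]
lies below $\Psi$, with equality at $\bx^{k+1}$. Its gradient $\bt^{k+1}$ at that point thus belongs to $\hat\partial\Psi(\bx^{k+1})$. With $\theta_\ell:=\lambda_{\ell,k+1}/\lambda_{\ell,k}$ and $e_\ell:=\nabla_\ell f(\bx^{k+1})+\lambda_{\ell,k}v_\ell$, its blocks are
\begin{equation}\label{eq:t}
 t^{k+1}_\ell=\nabla_\ell f(\bx^{k+1})+\lambda_{\ell,k+1}v_\ell
 =\theta_\ell\,e_\ell+(1-\theta_\ell)\nabla_\ell f(\bx^{k+1}).
\end{equation}
By \eqref{eq:R} and \eqref{eq:dk}, $\|e_\ell\|\le(b+\beta\bar I)d_k$. Choose $M$ such that, on $K$, $\|\nabla f\|\le M$ and every $\lambda_\ell$ is $M$-Lipschitz with values in $[1/M,M]$. Then $0<\theta_\ell\le M^2$ and $|1-\theta_\ell|\le M^2\bar I d_k$. The second inequality follows, with $\kappa=\sqrt L\,M^2(b+\beta\bar I+M\bar I)$.
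\end{proof}

\paragraph{Convergence to a critical point.}

\begin{theorem}[{\cite[Theorem 8]{Lauga}}]\label{th:main}
Under Assumptions \ref{ass:functions}--\ref{ass:kl}, every sequence $(\bx^k)_{k\in\NN}$ produced by Algorithm~\ref{alg:fb} satisfies:
\begin{enumerate}[(i)]
\item $\sum_{k=0}^{+\infty}\|\bx^{k+1}-\bx^k\|<+\infty$;
\item $(\bx^k)_{k\in\NN}$ converges, and its limit is a critical point of $\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S:=\{k\ge1: d_{k-1}<2d_k\}$. Since $d_k\le d_{k-1}/2$ for the other indices $k\ge1$, we have for every $n$
\[
 \sum_{k=0}^n d_k\le d_0+\sum_{k\in S}d_k+\frac12\sum_{k=0}^n d_k .
\]
In view of \eqref{eq:dk}, (i) holds if $\sum_{k\in S}d_k<+\infty$. As $K$ is compact, it suffices to find, for each $\bp\in K$, a neighborhood $U$ of $\bp$ such that
\begin{equation}\label{eq:local}
 \sum_{k\in S,\ \bx^k\in U}d_k<+\infty .
\end{equation}
If $\bp$ is not a limit point of $(\bx^k)$, this sum has finitely many terms when $U$ is small.

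Let $\bp$ be a limit point. Since $\Psi$ is continuous on $K$ and $\Psi(\bx^k)$ is non-increasing, $r_k:=\Psi(\bx^k)-\Psi(\bp)$ decreases to $0$. By \eqref{eq:sweep}, $a\,d_k^2\le r_k$ and $\bt^k\to0$, so $\bp$ is critical by Definition~\ref{def:sub}. Take $U,\eta,\varphi$ from the K\L{} property at $\bp$, and $m$ such that $r_m<\eta$. Let $k\in S$ with $k\ge m$ and $\bx^k\in U$. Then $d_k>0$, hence $0<r_k<\eta$, and \eqref{eq:kl} yields
\[
 1\le\varphi'(r_k)\|\bt^k\|\le\kappa\,\varphi'(r_k)\,d_{k-1}\le2\kappa\,\varphi'(r_k)\,d_k .
\]
Multiply by $a\,d_k$, then use \eqref{eq:sweep} and the concavity of $\varphi$:
\[
 a\,d_k\le2\kappa\,\varphi'(r_k)(r_k-r_{k+1})\le2\kappa\big(\varphi(r_k)-\varphi(r_{k+1})\big).
\]
The right-hand side is nonnegative for every $k\ge m$, and its sum over all $k\ge m$ is at most $2\kappa\,\varphi(r_m)$. This proves \eqref{eq:local}, and hence (i).

By (i) the sequence converges. Its limit is a limit point, which we have just shown to be critical.
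\end{proof}

\begin{remark}
The proof gives $\sum_k d_k<+\infty$, so the path through all the inner iterates also has finite length and the same limit. The K\L{} property was used only at critical points, and the lower bound on $\Psi$ was not used. Boundedness of the sequence was used, whereas the trapping argument of \cite{ABS} needs only one limit point once the two estimates are given. Under Assumption~\ref{ass:bounded} this makes no difference.
\end{remark}

\begin{remark}
The MCP penalty used in the experiments of \cite{Lauga} is not strictly increasing, so its weights can vanish. The proof covers a non-decreasing $\phi_\ell$ whenever $\psi_\ell$ is finite everywhere, as for $\psi_\ell=|\cdot|$. Indeed $\|v_\ell\|$ is then at most the Lipschitz constant of $\psi_\ell$, and one replaces \eqref{eq:t} by $t^{k+1}_\ell=e_\ell+(\lambda_{\ell,k+1}-\lambda_{\ell,k})v_\ell$.
\end{remark}

\subsection{The proximal Newton algorithm}
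Theorem~\ref{th:main} holds for any inner solver that satisfies \eqref{eq:D} and \eqref{eq:R} with fixed $a,b>0$ and with $v^k_{i,\ell}\in\partial\psi_\ell(\tilde x^k_{i+1,\ell})$. Assumption~\ref{ass:metric} served only to obtain these two inequalities.

The Newton variant \cite[Algorithm 2]{Lauga} takes a damped proximal Newton step on the blocks $J^k_i$, for a majorant of $\Psi$ that differs from $F_k$ by a constant. The step is required to pass two tests with fixed constants. The first is \eqref{eq:D}. The second is
\[
 \Big\|\big(\nabla_\ell f(\tx^k_i)+\lambda_{\ell,k}v^k_{i,\ell}\big)_{\ell\in J^k_i}\Big\|\le\mu\sum_{\ell\in J^k_i}\|\Delta^k_{i,\ell}\|,
\]
which gives \eqref{eq:R} with $b=\mu\sqrt L$. The theorem therefore applies.

\subsection{The Gauss-Seidel algorithm}
In \cite[Algorithm 3]{Lauga}, the point $\tx^k_{i+1}$ minimizes $F_k$ over the blocks $J^k_i$, and $F_k$ is assumed strongly convex in these blocks with modulus at least $\underline\mu>0$. This gives \eqref{eq:D} with $a=\underline\mu/2$. For $\ell\in J^k_i$, the optimality condition provides $v^k_{i,\ell}\in\partial\psi_\ell(\tilde x^k_{i+1,\ell})$ with $\nabla_\ell f(\tx^k_{i+1})+\lambda_{\ell,k}v^k_{i,\ell}=0$. Hence \eqref{eq:R} holds with $b=\beta$, and the theorem applies again.

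\section{Conclusion}
We have proved the convergence theorem of \cite{Lauga} for its three algorithms, from the definitions and one proposition. The proof never needs the iterates to remain in the domain of a single K\L{} inequality. Its second half uses only the estimates \eqref{eq:sweep}, the bound $\|\bx^{k+1}-\bx^k\|\le\bar I d_k$, and the continuity of $\Psi$ on the compact set $K$. It can therefore replace trapping or uniformization for other descent methods with these properties.

\appendix
\section{The weight in the inexact optimality condition}\label{app:weight}
This appendix justifies Remark~\ref{rk:weight} and is not used in the proof. Take $L=1$, $\Hi=\RR^2$ and
\[
 f(s,u)=-s,\qquad\psi(s,u)=|s|,\qquad\phi(r)=2r,
\]
with $I_k=1$, $A^k_{0,1}=\Id$, $\delta=1/2$ and $\alpha_0=1$. Then $\Psi(s,u)=2|s|-s\ge0$. Wherever $\Psi>0$, it is smooth and its gradient has norm at least $1$, so the K\L{} property holds everywhere with $\varphi(r)=r$. Consider the bounded sequence
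\[
 \bx^k=\Big(1+\frac1n,\ \frac{(-1)^n}{4n}\Big),\qquad n=k+1 .
\]
Assumptions \ref{ass:functions}--\ref{ass:kl} are satisfied. With $\sigma:=1/(n(n+1))\le1/2$, condition \eqref{eq:test1} reads $\|\bx^{k+1}-\bx^k\|^2\le\sigma$. It holds because
\[
 \|\bx^{k+1}-\bx^k\|^2\le\sigma^2+\frac1{4n^2}\le\frac\sigma2+\frac\sigma2 .
\]
The vector $v=(1,0)\in\partial\psi(\bx^{k+1})$ satisfies $\nabla f(\bx^k)+v=0$, so the unweighted form of \eqref{eq:test2} holds for any $\mu$. However, $\|\bx^{k+1}-\bx^k\|\ge1/(4n)$, so the sequence has infinite length. Its limit $(1,0)$ is not critical, since $\nabla\Psi(1,0)=(1,0)$.

\end{document}
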